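\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\calC{\mathcal{C}}
\def\calF{\mathcal{F}}
\def\calH{\mathcal{H}}
\def\calI{\mathcal{I}}
\def\calJ{\mathcal{J}}
\def\calK{\mathcal{K}}
\def\calV{\mathcal{V}}
\def\calY{\mathcal{Y}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\LB}{LB}
\def\myparagraph#1{\medskip\noindent{\bf #1~~}}

\title{\Large\bf The power of frustrated cycles and Singleton Arc Consistency\\
for tightening MAP-MRF relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider cluster-based tightening for MAP-MRF inference, where triplets are added to an LP relaxation until a combinatorial test on the dual solution finds no further obstruction. Lev-Ran, Arkhipov and Kolmogorov recently proposed a test based on {\em Singleton Arc Consistency} (SAC), and showed that it makes progress whenever the earlier {\em frustrated cycle} test does. We ask for which classes of cost functions each procedure is guaranteed to stop at the optimum, and answer this under the assumption that the LPs are solved to a strictly complementary optimum. SAC tightening solves exactly the languages of bounded width. Frustrated cycles solve exactly the languages whose support clone contains symmetric operations of all odd arities and a certain 6-ary operation invariant under the Klein four-group. The two classes coincide for two labels and differ already for three. The proof rests on a new satisfiability criterion: for constraints of bounded width, it suffices to have a fractional solution with aperiodic support.
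\end{abstract}

\section{Introduction}

The MAP-MRF problem asks for a labeling of the nodes of a graph $(V,E)$ by elements of a finite set $D$ that attains
\begin{equation}\label{eq:obj}
\min_{x\in D^V} f[\theta](x),\qquad
f[\theta](x)=\sum_{v\in V}\theta_v(x_v)+\sum_{\{u,v\}\in E}\theta_{uv}(x_u,x_v).
\end{equation}
We allow costs in $\mathbb Q\cup\{\infty\}$, so that the model can contain hard constraints.

\myparagraph{LP relaxations and tightening}
A standard way to attack~\eqref{eq:obj} is to solve its basic LP relaxation and then strengthen it with triplets of nodes~\cite{SMG08}. Adding all triplets is usually too expensive, so they are selected by inspecting the tuples that have minimum cost in the current dual solution. Sontag, Choe and Li~\cite{SCL12} search these tuples for frustrated cycles; we call this procedure {\tt FR}. Lev-Ran, Arkhipov and Kolmogorov~\cite{LAK26} run Singleton Arc Consistency on them; we call this procedure {\tt SAC}. They prove that {\tt SAC} finds triplets whenever {\tt FR} does, and report that it often reaches better bounds.

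That comparison concerns a single step. It does not say where either procedure ends. Both tests ignore the values of the fractional solution, so they may stop while many triplet constraints are still violated. This leads to the question studied here: {\em for which cost functions does the absence of an obstruction imply that the bound is exact?}

We answer it for every {\em language} $\Gamma$, that is, for every finite set of allowed cost functions. The answer is expressed through the set $\supp(\Gamma)$ of operations that occur in fractional polymorphisms of $\Gamma$.

\begin{center}
\begin{tabular}{lll}
\toprule
Method & Solves $\Gamma$ if and only if $\supp(\Gamma)$ contains & \\
\midrule
no tightening & symmetric operations of all arities & \cite{KTZ15}\\
{\tt FR} & symmetric operations of all odd arities, and a Klein operation & Theorem~\ref{th:FR}\\
{\tt SAC} & weak near-unanimity operations of all arities $\ge3$ & Theorem~\ref{th:SAC}\\
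all triplets & weak near-unanimity operations of all arities $\ge3$ & \cite{TZ17}\\
\bottomrule
\end{tabular}
\end{center}

\noindent Here a {\em Klein operation} is a map $\kappa:D^6\to D$ that satisfies
\begin{equation}\label{eq:klein}
\kappa(a,a',b,b',c,c')=\kappa(a',a,b',b,c,c')=\kappa(a,a',b',b,c',c).
\end{equation}
The main contribution is the second row. Its proof has two new ingredients. Theorem~\ref{th:aperiodic} says that a fractional solution with no periodic behavior along closed walks guarantees an integral solution. Theorem~\ref{th:cover} says that, in the absence of frustrated cycles, such a fractional solution exists on a suitable finite cover of the instance. Formal statements are given in Sections~\ref{sec:SAC} and~\ref{sec:FR}.

\myparagraph{Other related work}
Searching for inconsistent cycles in the dual goes back to~\cite{Joh08,KP08}. The authors of~\cite{SCL12} point out that at a dual optimum their test sees only those cycle inequalities that are violated by the largest possible amount. SAC was used to improve lower bounds without adding clusters in~\cite{DWG22}. We are not aware of an earlier characterization of the languages solved by any of these procedures.

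For relaxations that are fixed in advance, such characterizations are known. The basic LP was treated by Kolmogorov, Thapper and \v{Z}ivn\'y~\cite{KTZ15}, and every fixed level of the Sherali--Adams hierarchy by Thapper and \v{Z}ivn\'y~\cite{TZ17}. We borrow from the latter paper the idea of studying the CSP formed by the supports of optimal LP solutions.

For CSPs of bounded width, satisfiability follows from the weak Prague conditions of Barto and Kozik~\cite{BK16}, and from Kozik's $pq$-consistency, which is implied by SAC~\cite{Koz21}. The third row of the table can be obtained by combining~\cite{Koz21} with the method of~\cite{TZ17}. For the second row we need a weaker hypothesis. Our proof that it suffices follows the scheme of these papers, in the form that Brady~\cite{Bra22} gave it using Zhuk's strong subalgebras~\cite{Zhu20}.

Turning a fractional solution into permutations of a finite set is the standard way of rounding with symmetric operations~\cite{KOT12}. Group actions without fixed points appear as obstructions to such operations in~\cite{CK16,MS24}. The transitive case of the group actions that arise below was studied by Isbell~\cite{Isb60} in connection with voting games. We also use the mod~2 homology cover of a graph, a device familiar from the study of profinite graphs~\cite{AS04}.

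\section{Background}\label{sec:background}

\subsection{LP relaxation}
A relaxation is specified by a set $\calF$ of {\em factors}. These are non-empty subsets of $V$ of size at most three. The set $\calF$ contains all nodes and edges, and is closed under taking non-empty subsets. Factors that do not occur in~\eqref{eq:obj} have zero cost. The relaxation is
\begin{equation}\label{eq:LP}
\LB(\calF)=\min_\mu\ \sum_{\alpha\in\calF}\ \mathbb E_{y\sim\mu_\alpha}[\theta_\alpha(y)],
\end{equation}
where each $\mu_\alpha$ is a distribution on the finite-cost tuples in $D^\alpha$, and $\mu_\beta$ is the marginal of $\mu_\alpha$ whenever $\beta\subset\alpha$. If~\eqref{eq:LP} is infeasible then $\LB(\calF)=\infty$ is exact and the tightening stops.

Otherwise let $\calY_\alpha$ be the set of tuples that have positive probability in some optimal solution. The relations $\calY_\alpha$ form a CSP instance $\calI(\calF)$, which we call the {\em active instance}. A solution of it is a labeling $x$ with $x_\alpha\in\calY_\alpha$ for all $\alpha$. Averaging the optimal vertices gives a rational optimal $\mu$ with $\supp\mu_\alpha=\calY_\alpha$ for all $\alpha$. In particular, $\calY_\alpha$ projects onto $\calY_\beta$ for $\beta\subset\alpha$.

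If $\overline\theta$ is a strictly complementary optimal reparameterization, then $\calY_\alpha$ is the set of minimizers of $\overline\theta_\alpha$. Hence $\calI(\calF)$ is the instance $CSP_\varepsilon(\overline\theta)$ of~\cite{LAK26} for all small $\varepsilon$. We assume throughout that the tests are applied to this instance.

\subsection{Two tightening procedures}
Both procedures look only at the unary and pairwise relations of $\calI(\calF)$, including the pairs added in earlier steps. The search depth is not bounded.
\begin{itemize}
\item An obstruction for {\tt SAC} is a node $r$ and a label $s\in\calY_r$, together with a run of the arc consistency algorithm that empties a domain after $x_r$ is fixed to $s$.
\item For {\tt FR}, form the graph whose vertices are the pairs $(v,A)$ with $v\in V$ and $A\subseteq D$. Join $(u,A)$ to $(v,B)$ if $\{u,v\}$ is a pairwise factor and
\[
a\in A\iff b\in B\qquad\text{for all }(a,b)\in\calY_{uv}.
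\]
An obstruction is a path from some $(r,A)$ to $(r,D\setminus A)$. We call it a {\em frustrated cycle}. Such a path exists exactly when the signed graph of~\cite{SCL12,LAK26}, built from all two-part partitions of $D$, has a cycle with an odd number of negative edges.
\end{itemize}
The clusters of an obstruction are the sets $\{r,u,v\}$, where $\{u,v\}$ ranges over the pairs that it uses. A {\em run} starts with $\calF=V\cup E$. In each step it selects one or more obstructions and adds their clusters, together with their subsets. It stops when no obstruction exists.

\subsection{Languages and operations}
A language $\Gamma$ is a finite set of unary and binary functions on $D$ with values in $\mathbb Q\cup\{\infty\}$. A {\em $\Gamma$-instance} is a sum of such functions, applied to arbitrary (possibly equal) variables and multiplied by non-negative rational weights. We use the convention $0\cdot\infty=\infty$, so a term of weight zero retains its hard constraint. Terms on the same set of nodes are added up. A procedure {\em solves} $\Gamma$ if every run on every $\Gamma$-instance stops with $\LB(\calF)=\min_x f[\theta](x)$.

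Operations $\psi:D^n\to D$ are applied to tuples coordinatewise. A {\em fractional polymorphism} of $\Gamma$ is a distribution $\rho$ on $n$-ary operations such that
\begin{equation}\label{eq:fpol}
\mathbb E_{\psi\sim\rho}\,[\phi(\psi(y^1,\ldots,y^n))]\le\frac1n\sum_{i=1}^n\phi(y^i)
\end{equation}
for all $\phi\in\Gamma$ and all tuples $y^1,\ldots,y^n$. The union of the supports of all fractional polymorphisms is denoted $\supp(\Gamma)$. It is a {\em clone}: it contains the projections and is closed under composition~\cite[Lemma 2.8]{TZ17}. If all costs are $0$ or $\infty$, it consists of the operations that preserve the constraints.

An operation is {\em symmetric} if it does not depend on the order of its arguments. It is a {\em weak near-unanimity} (WNU) operation if $\psi(b,a,\ldots,a)=\psi(a,b,a,\ldots,a)=\dots=\psi(a,\ldots,a,b)$. Idempotence is not required. We consider two conditions on a clone.
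\begin{itemize}
\item[(W)] It contains WNU operations of all arities $n\ge3$. This is the {\em bounded width} condition.
\item[(K)] It contains symmetric operations of all odd arities, and a Klein operation.
\end{itemize}

\begin{proposition}\label{prop:basic}
Consider a $\Gamma$-instance and a set of factors $\calF$ with $\LB(\calF)<\infty$.\\
{\rm (a)} Every obstruction has a cluster outside $\calF$. Hence a run has at most $\binom{|V|}{3}$ steps.\\
{\rm (b)} The relations of $\calI(\calF)$ are closed under the operations in $\supp(\Gamma)$.\\
{\rm (c)} If $\calI(\calF)$ is satisfiable then $\LB(\calF)=\min_x f[\theta](x)$.
\end{proposition}

Part (a) is a primal form of the progress guarantees in~\cite{SCL12,LAK26}, and parts (b) and (c) follow~\cite{TZ17}. All proofs are in the appendix.

\section{The power of SAC tightening}\label{sec:SAC}

By Proposition~\ref{prop:basic}, we need to understand when an active instance without obstructions is satisfiable. In this section we give a criterion that serves for both procedures.

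Consider any CSP instance with domains $\calY_v$ and relations $\calY_\alpha\subseteq\prod_{v\in\alpha}\calY_v$. Its {\em incidence graph} joins each factor $\alpha$ with $|\alpha|\ge2$ to the nodes $v\in\alpha$. Let $p=(v_0,\alpha_1,v_1,\ldots,\alpha_l,v_l)$ be a walk in this graph. A {\em trajectory} along $p$ consists of labels $a_i\in\calY_{v_i}$ and tuples $y_i\in\calY_{\alpha_i}$ such that $y_i$ takes the value $a_{i-1}$ at $v_{i-1}$ and the value $a_i$ at $v_i$. Different visits to a node may receive different labels. Let $R_p$ be the set of pairs $(a_0,a_l)$ obtained in this way. We write $pq$ for $p$ followed by $q$, and $p^{-1}$ for the reverse of $p$.

A {\em fractional solution} $\nu$ consists of distributions $\nu_v$ on $\calY_v$ and $\nu_\alpha$ on $\calY_\alpha$ such that $\nu_\alpha$ has marginal $\nu_v$ at each $v\in\alpha$. The supports of these distributions form another CSP instance, the {\em support} of $\nu$.

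\begin{definition}
An instance is {\em aperiodic} if for every node $v$, closed walk $p$ at $v$ and label $a\in\calY_v$, we have $(a,a)\in R_{p^n}$ for all sufficiently large $n$.
\end{definition}

\begin{theorem}\label{th:aperiodic}
Let $\calI$ be a CSP instance whose domains and relations are closed under a clone satisfying {\rm(W)} or {\rm(K)}. If $\calI$ has a fractional solution with aperiodic support, then $\calI$ is satisfiable.
\end{theorem}

For supports of fractional solutions, aperiodicity is strictly weaker than the conditions in~\cite{BK16,Koz21}. Those conditions forbid a non-empty set of labels to be carried to a disjoint set by one closed walk and back by another. Aperiodicity forbids this only when the second walk is a power of the first. For example, take a triangle with two equality constraints and the constraint $R=\{(1,2)\}\cup(\{2,3\}\times\{1,3\})$. It is the support of a fractional solution with uniform node marginals. It is aperiodic, because all high powers of $R$ are full. Yet $R$ carries $\{1\}$ to $\{2\}$, and $R^{-1}$ carries $\{2\}$ back to $\{1\}$.

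If {\tt SAC} finds no obstruction, then every label can return to itself along every closed walk. The active instance is then aperiodic, which gives one direction of the next statement.

\begin{theorem}\label{th:SAC}
{\tt SAC} solves $\Gamma$ if and only if $\supp(\Gamma)$ satisfies {\rm(W)}.
\end{theorem}

By~\cite[Theorem 3.3]{TZ17}, these are the languages solved by some fixed level of the Sherali--Adams hierarchy. Thus no rule for choosing clusters of bounded size solves a language that {\tt SAC} does not. It is also shown in~\cite{TZ17} that a language containing all $\{0,1\}$-valued unary functions is NP-hard unless it satisfies (W). This gives the following consequence for models with unrestricted unary costs.

\begin{corollary}
If $\Gamma$ contains all $\{0,1\}$-valued unary functions, then either {\tt SAC} solves $\Gamma$ or minimizing $\Gamma$-instances is NP-hard.
\end{corollary}

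\section{The power of frustrated cycles}\label{sec:FR}

Let a finite group $G$ act on a finite set $Y$. Call the action {\em fair} if every element of $G$ has a cycle of odd length on $Y$. Equivalently, no element maps a subset of $Y$ onto its complement. An operation $\psi:D^Y\to D$ is {\em $G$-invariant} if $\psi(z\circ g)=\psi(z)$ for all $z\in D^Y$ and $g\in G$. We can now state the main result.

\begin{theorem}\label{th:FR}
For every language $\Gamma$ the following are equivalent.\\
{\rm (i)} {\tt FR} solves $\Gamma$.\\
{\rm (ii)} $\supp(\Gamma)$ satisfies {\rm(K)}.\\
{\rm (iii)} For every fair action of a group $G$ on a set $Y$, $\supp(\Gamma)$ contains a $G$-invariant operation $D^Y\to D$.
\end{theorem}

The difficult part is to derive (i). Theorem~\ref{th:aperiodic} does not apply directly, since an instance without frustrated cycles can be periodic. For example, a closed walk may rotate three labels, or swap two labels and fix a third. We remove the periodicity by passing to a cover.

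Assign an element $\tau_{\alpha v}\in G$ to each edge of the incidence graph of $\calI$. If $G$ acts on $Y$, the {\em cover} $\calI[Y]$ has nodes $(v,y)\in V\times Y$ with domains $\calY_v$. For every factor $\alpha$ with $|\alpha|\ge2$ and every $y\in Y$, it imposes the relation $\calY_\alpha$ on the nodes $(v,\tau_{\alpha v}y)$, $v\in\alpha$.

\begin{theorem}\label{th:cover}
Let $\calI$ be an active instance without frustrated cycles. There exist a finite group $G$ and elements $\tau_{\alpha v}\in G$ such that, for every cyclic subgroup $H\le G$ whose order is a power of two, the cover $\calI[G/H]$ has a fractional solution with aperiodic support.
\end{theorem}

This statement makes no assumption on the language. Under (K), Theorem~\ref{th:aperiodic} shows that all these covers are satisfiable. The action of $G$ on the disjoint union of the sets $G/H$ is fair, so a $G$-invariant operation can merge their solutions into a solution of $\calI$.

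Recall that a {\em median operation} is, up to renaming of labels, the coordinatewise majority on a subset of $\{0,1\}^d$ that is closed under it. Medians in trees and grids are examples.

\begin{corollary}\label{cor:boolean}
If $\supp(\Gamma)$ contains a median operation then {\tt FR} solves $\Gamma$. If $|D|=2$ then {\tt FR} and {\tt SAC} solve the same languages.
\end{corollary}

\section{Examples}

The following languages consist of hard constraints that are graphs of permutations. Such constraints are preserved by the operation that maps $(a,b,c)$ to $b$ if $b=c$ and to $a$ otherwise. Adding dummy arguments gives WNU operations of all arities $n\ge3$, so {\tt SAC} solves all three languages.

\myparagraph{Two labels}
For the constraint $x_u\ne x_v$, the basic LP fails on a triangle. By Corollary~\ref{cor:boolean}, {\tt FR} solves this language.

\myparagraph{Three labels}
Impose $x_v=x_u+1\pmod 3$ along a directed 4-cycle. There is no solution, but the uniform distributions are feasible for~\eqref{eq:LP}. Adjacent vertices $(u,A)$ and $(v,B)$ have $|A|=|B|$, so there is no frustrated cycle. This language has the Klein operation $2a+2a'$. Hence the symmetric operations cannot be dropped from (K).

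\myparagraph{Six labels}
Let $D=\{1,1',2,2',3,3'\}$, and use the graphs of $s=(1\,1')(2\,2')$ and $t=(2\,2')(3\,3')$. Take two triangles with a common node, one carrying $s$ on each edge and the other $t$. There is no solution, because $s$ and $t$ have no common fixed point. The uniform distributions are feasible, and there is no frustrated cycle because each of $s$, $t$ and $st$ has a fixed point.

This language has symmetric operations of all odd arities: find the first pair $\{i,i'\}$ that contains an odd number of the arguments, and return its more frequent member. Hence the Klein operation cannot be dropped from (K), even in the presence of (W).

\myparagraph{Discussion of results}
The languages solved by {\tt FR} lie strictly between those solved by the basic LP and those solved by {\tt SAC}. The distinction is relevant for models with hard constraints, since a language with finite costs is either solved by the basic LP or NP-hard~\cite{TZ16}. Large finite penalties behave in the same way. If an instance has a finite optimum, then replacing $\infty$ by a sufficiently large number changes the optimal face of none of its finitely many relaxations.

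The implementation of {\tt FR} in~\cite{LAK26} uses only the partitions that separate one active label from the rest. For $|D|\le3$ this detects a frustrated cycle whenever one exists. For larger $D$, condition (K) remains necessary by the same proof, but is no longer sufficient. For instance, the constraint ``the first bits differ'' on $D=\{0,1\}^2$ is preserved by a median operation, and the restricted test finds nothing on a triangle.

Finally, our results concern exactly solved relaxations. Message passing can stop before reaching an LP optimum, and we make no claim about such stopping points.

\begin{thebibliography}{KOT{\etalchar{+}}12}
\bibitem[AS04]{AS04} K.~Auinger and B.~Steinberg. The geometry of profinite graphs with applications to free groups and finite monoids. {\em Trans. AMS}, 356, 2004.
\bibitem[BK16]{BK16} L.~Barto and M.~Kozik. Robustly solvable constraint satisfaction problems. {\em SIAM J. Comput.}, 45(4), 2016.
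\bibitem[Bra22]{Bra22} Z.~Brady. Notes on CSPs and polymorphisms. arXiv:2210.07383.
\bibitem[CK16]{CK16} C.~Carvalho and A.~Krokhin. On algebras with many symmetric operations. {\em Internat. J. Algebra Comput.}, 26(5), 2016.
\bibitem[DWG22]{DWG22} T.~Dlask, T.~Werner and S.~de Givry. Super-reparametrizations of weighted CSPs: properties and optimization perspective. arXiv:2201.02018.
\bibitem[FV98]{FV98} T.~Feder and M.~Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. {\em SIAM J. Comput.}, 28(1), 1998.
\bibitem[Isb60]{Isb60} J.~R.~Isbell. Homogeneous games II. {\em Proc. AMS}, 11, 1960.
\bibitem[Joh08]{Joh08} J.~K.~Johnson. {\em Convex relaxation methods for graphical models}. PhD thesis, MIT, 2008.
\bibitem[KOT+12]{KOT12} G.~Kun, R.~O'Donnell, S.~Tamaki, Y.~Yoshida and Y.~Zhou. Linear programming, width-1 CSPs, and robust satisfaction. In {\em ITCS}, 2012.
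\bibitem[Koz21]{Koz21} M.~Kozik. Solving CSPs using weak local consistency. {\em SIAM J. Comput.}, 50(4), 2021.
\bibitem[KP08]{KP08} N.~Komodakis and N.~Paragios. Beyond loose LP-relaxations: optimizing MRFs by repairing cycles. In {\em ECCV}, 2008.
\bibitem[KT\v{Z}15]{KTZ15} V.~Kolmogorov, J.~Thapper and S.~\v{Z}ivn\'y. The power of linear programming for general-valued CSPs. {\em SIAM J. Comput.}, 44(1), 2015.
\bibitem[LAK26]{LAK26} A.~Lev-Ran, P.~Arkhipov and V.~Kolmogorov. Tighter relaxations for MAP-MRF optimization via Singleton Arc Consistency. arXiv:2605.13392.
\bibitem[MS24]{MS24} S.~Meyer and F.~Starke. Finite simple groups in the primitive positive constructability poset. Preprint, 2024.
\bibitem[Pos41]{Pos41} E.~L.~Post. {\em The two-valued iterative systems of mathematical logic}. Princeton University Press, 1941.
\bibitem[SCL12]{SCL12} D.~Sontag, D.~K.~Choe and Y.~Li. Efficiently searching for frustrated cycles in MAP inference. In {\em UAI}, 2012.
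\bibitem[SMG+08]{SMG08} D.~Sontag, T.~Meltzer, A.~Globerson, T.~Jaakkola and Y.~Weiss. Tightening LP relaxations for MAP using message passing. In {\em UAI}, 2008.
\bibitem[Tuc56]{Tuc56} A.~W.~Tucker. Dual systems of homogeneous linear relations. In {\em Linear Inequalities and Related Systems}, Princeton University Press, 1956.
\bibitem[T\v{Z}16]{TZ16} J.~Thapper and S.~\v{Z}ivn\'y. The complexity of finite-valued CSPs. {\em J. ACM}, 63(4), 2016.
\bibitem[T\v{Z}17]{TZ17} J.~Thapper and S.~\v{Z}ivn\'y. The power of Sherali--Adams relaxations for general-valued CSPs. {\em SIAM J. Comput.}, 46(4), 2017.
\bibitem[Zhu20]{Zhu20} D.~Zhuk. Strong subalgebras and the constraint satisfaction problem. arXiv:2005.00593.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:basic}}

(a) Suppose that all clusters of an obstruction with root $r$ are in $\calF$. For $s\in\calY_r$ put $\calY^s_r=\{s\}$, and put $\calY^s_u=\{a:(s,a)\in\calY_{ru}\}$ for the other nodes $u$ of the obstruction. These sets are non-empty. If the obstruction uses $\{u,v\}$, then every $a\in\calY^s_u$ has a partner $b\in\calY^s_v$ with $(a,b)\in\calY_{uv}$, because the relation on $\{r,u,v\}$ projects onto the relations on its subsets. So arc consistency on these pairs never deletes a label of $\calY^s_u$, which rules out an obstruction for {\tt SAC}.

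For a frustrated cycle $(v_0,A_0),\ldots,(v_l,A_l)$, take any $s\in\calY_r$. After complementing all sets if necessary, $s\in A_0$. Induction gives $\calY^s_{v_i}\subseteq A_i$, so $s\in A_l=D\setminus A_0$, a contradiction.

(b) Let $\mu$ be optimal with $\supp\mu_\alpha=\calY_\alpha$, and let $\rho$ be an $n$-ary fractional polymorphism. Let $\mu'_\alpha$ be the distribution of $\psi(y^1,\ldots,y^n)$ for independent $\psi\sim\rho$ and $y^i\sim\mu_\alpha$. These distributions have consistent marginals, and by~\eqref{eq:fpol} their cost is at most that of $\mu$. Thus $\mu'$ is optimal, and $\supp\mu'_\alpha\subseteq\calY_\alpha$.

(c) Let $\mu^x$ be the integral point given by a solution $x$ of $\calI(\calF)$. For small $\delta>0$ the point $\mu+\delta(\mu-\mu^x)$ is feasible. Its cost is at least $\LB(\calF)$, so $f[\theta](x)\le\LB(\calF)$. \qed

\section{Proofs from Section~\ref{sec:SAC}}

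\begin{lemma}\label{lem:markov}
Suppose that an instance is the support of a fractional solution $\nu$, and let $p$ be a closed walk at $v$. There is a partition of $\calY_v$ into {\em cyclic classes} and a permutation of these classes such that every pair in $R_p$ leads from a class to its image. For large $n$, $R_{p^n}$ consists of all pairs that lead from a class to its $n$-th image.
\end{lemma}

\begin{proof}
Move along $p$, sampling each tuple from $\nu_\alpha$ conditioned on the current label. This defines a Markov chain on $\calY_v$ whose transitions have support $R_p$. The distribution $\nu_v$ is stationary and has full support, so no state is transient. The claim is the usual decomposition of the irreducible components into cyclic classes.
\end{proof}

Such an instance is therefore aperiodic exactly when all these permutations are trivial. In that case, if $\Theta_p$ denotes the equivalence relation generated by $R_p$, then
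\begin{equation}\label{eq:theta}
R_{p^n}=\Theta_p\ \text{ for all large } n,\qquad\text{and hence}\qquad \Theta_{p^m}=\Theta_p\ \text{ for all } m\ge1.
\end{equation}

We use one result from universal algebra. A {\em pseudovariety} is a class of finite algebras closed under finite products, subalgebras and homomorphic images. An algebra is {\em affine} if it is polynomially equivalent to a module. An idempotent algebra with a WNU term operation is a {\em Taylor} algebra.

\begin{theorem}[{\cite[Definition 3.15.1, Proposition 3.15.5, Theorem 3.15.6]{Bra22}}]\label{th:brady}
Let $\calV$ be a pseudovariety of finite idempotent Taylor algebras that contains no affine algebra with more than one element. Then one can designate some non-empty subalgebras of each $A\in\calV$ as {\em stable}, written $B\preceq A$, so that:\\
{\rm (S1)} The relation $\preceq$ is reflexive and transitive.\\
{\rm (S2)} If $B,C\preceq A$ intersect, then $B\cap C\preceq B$.\\
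{\rm (S3)} Images and preimages of stable subalgebras under surjective homomorphisms are stable.\\
{\rm (S4)} Three pairwise intersecting stable subalgebras of $A$ have a common element.\\
{\rm (S5)} Every $A\in\calV$ has a one-element stable subalgebra.
\end{theorem}

Here $\preceq$ is the reflexive closure of Brady's relation. By (S1), (S2), (S4) and induction, any family of pairwise intersecting stable subalgebras of $A$ has a non-empty stable intersection.

\begin{proof}[Proof of Theorem~\ref{th:aperiodic}]
Let $\calC$ be the clone and $\nu$ the fractional solution.

\myparagraph{Step 1: passing to an idempotent algebra}
Choose a unary $e\in\calC$ with the smallest image $D'$. Replacing $e$ by a power, assume $e\circ e=e$. For $\psi\in\calC$, the map $\delta(a)=e(\psi(a,\ldots,a))$ permutes $D'$ by minimality, and its inverse on $D'$ is one of its powers. So $\delta^{-1}e\psi$ is the restriction to $D'$ of an operation in $\calC$. It is idempotent, and it is symmetric, WNU or Klein whenever $\psi$ is.

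Let $\mathbf A$ be the algebra on $D'$ whose operations are all idempotent operations on $D'$ that are restrictions of members of $\calC$. Let $\calV$ be the pseudovariety it generates. Under either (W) or (K) there is a ternary WNU operation, so the members of $\calV$ are Taylor.

Suppose that a member of $\calV$ is affine over an abelian group $M$. Its operations have the form $\sum_i r_ix_i$, with endomorphisms $r_i$ that sum to the identity. An $n$-ary WNU operation has equal coefficients, so $n$ is coprime to $|M|$. A Klein operation gives $2(r_1+r_3+r_5)=\mathrm{id}$, so $|M|$ is odd. Under either condition $|M|=1$, and Theorem~\ref{th:brady} applies.

Fix $n$ at least as large as all supports of $\nu$. For every node or factor $\alpha$, replace $\nu_\alpha$ by the distribution of $\psi(e(y^1),\ldots,e(y^n))$. Here the $y^i\sim\nu_\alpha$ are independent, and $\psi$ is an independent uniformly random $n$-ary operation of $\mathbf A$. This is again a fractional solution of $\calI$, and its support at $\alpha$ is the subalgebra generated by $e(\supp\nu_\alpha)$. The new support is aperiodic, since operations map closed trajectories to closed trajectories.

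We may therefore assume that $\calI$ is aperiodic, is the support of $\nu$, and has all its domains and relations in $\calV$.

\myparagraph{Step 2: a minimal reduction}
Call a family $B_v\preceq\calY_v$, $v\in V$, a {\em reduction} if each $B_\alpha=\calY_\alpha\cap\prod_{v\in\alpha}B_v$ projects onto $B_v$ for all $v\in\alpha$. The family $(\calY_v)$ is a reduction. Fix an inclusion-minimal reduction $B$. If all $B_v$ are singletons then they form a solution, so suppose that they are not.

A {\em $B$-trajectory} is one whose labels and tuples lie in the sets $B_v$ and $B_\alpha$. For $C\subseteq B_v$ and a walk $p$ from $v$ to $u$, let $C+p$ be the set of final labels of the $B$-trajectories along $p$ that start in $C$. By (S3), $C\preceq B_v$ implies $C+p\preceq B_u$. The symbols $R_p$ and $\Theta_p$ continue to refer to the whole instance $\calI$.

\medskip\noindent{\em Claim A. Let $C,C'\preceq B_v$ be disjoint, and let $p$ be a closed walk with $C+p=C$. Then $\Theta_p$ contains no pair from $C\times C'$.}

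Suppose that it does. By~\eqref{eq:theta}, so does $R_{p^n}$ for some $n$. The trajectories of $\calI$ along $p^n$ form an algebra $T\in\calV$. Each coordinate of $T$ ranges over the whole corresponding domain $\calY_u$. By (S1)--(S3), the following sets are stable in $T$: the trajectories that start in $C$, those that end in $C'$, and the $B$-trajectories. The first two intersect by the choice of $n$. The third intersects both of them because $B$ is a reduction. By (S4), some $B$-trajectory leads from $C$ to $C'$. This contradicts $C+p^n=C$.

\medskip
Form a digraph on the pairs $(v,C)$ with $C\preceq B_v$ and $C\ne B_v$. There is an arc from $(v,C)$ to $(u,C+p)$ for every walk $p$ from $v$ to $u$ with $C+p\ne B_u$. The digraph is transitive, and it is non-empty by (S5). Let $\calK$ be a strongly connected component with no outgoing arcs.

\medskip\noindent{\em Claim B. If $(v,C),(v,C')\in\calK$ then $C\cap C'\ne\varnothing$.}

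Suppose that they are disjoint. Choose $p$ with $C'=C+p$, and put $C_i=C+p^i$. We show by induction that $C_i$ and $C_{i+1}$ are disjoint and that both belong to $\calK$ at $v$. Assume this for $i$, and choose $q$ with $C_{i+1}+q=C_i$, so that $C_i+pq=C_i$. If $C_{i+1}$ and $C_{i+2}$ had a common label, then some $a\in C_i$ and $a'\in C_{i+1}$ would have a common successor under $R_p$, and hence under $R_{pq}$. This gives $(a,a')\in\Theta_{pq}$, contrary to Claim A. So $C_{i+2}$ is disjoint from $C_{i+1}$. In particular $C_{i+2}\ne B_v$, and so $(v,C_{i+2})\in\calK$.

By finiteness, $C_{i+m}=C_i$ for some $i$ and some $m\ge1$. By Claim A, $\Theta_{p^m}$ contains no pair from $C_i\times C_{i+1}$. But $R_p$ contains such a pair, and $R_p\subseteq\Theta_p=\Theta_{p^m}$ by~\eqref{eq:theta}. This proves the claim.

\myparagraph{Step 3: a smaller reduction}
Let $B^0_v$ be the intersection of $B_v$ and all $C$ with $(v,C)\in\calK$. Let $B_v^{t+1}$ be the set of $a\in B_v^0$ such that, for each factor $\alpha\ni v$, some $y\in\calY_\alpha$ has $y_v=a$ and $y_u\in B^t_u$ for all $u\in\alpha\setminus\{v\}$. These sets decrease with $t$. We show that they are non-empty and stable in $B_v$.

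Unroll the definition of $B_v^t$ into a tree-shaped instance of depth $t$ with root $v$. Let $T\in\calV$ be the algebra of its solutions in which every copy of a node $u$ has a label in $B_u$. Since $B$ is a reduction, every $B$-trajectory along a path of the tree extends to an element of $T$. For each $(u,C)\in\calK$ and each copy of $u$, the requirement that this copy has a label in $C$ therefore defines a stable subalgebra of $T$.

Any two of these subalgebras intersect. Indeed, let them come from $(u,C)$ and $(u',C')$, and let $p$ be the walk traced by the path between the two copies. Either $C+p=B_{u'}$ or $(u',C+p)\in\calK$, so $C+p$ meets $C'$ by Claim B. Hence the intersection of all these subalgebras is non-empty and stable in $T$. Its projection to the root is $B^t_v$, so $B^t_v\preceq B_v$.

For large $t$ the sets $B_v^t$ no longer change, and so they form a reduction. It is strictly smaller than $B$ at every node that occurs in $\calK$. This contradicts the minimality of $B$.
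\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:SAC}]
Assume (W), and suppose that $\calI(\calF)$ has no obstruction for {\tt SAC}. Let $p$ be a closed walk at $r$ and let $s\in\calY_r$. Fixing $x_r=s$ and enforcing arc consistency leaves non-empty domains. We can follow $p$ inside these domains, because every allowed pair extends to each factor that contains it. The only label left at $r$ is $s$, so $(s,s)\in R_p$. Thus $\calI(\calF)$ is aperiodic. It is the support of an optimal $\mu$, so the bound is exact by Theorem~\ref{th:aperiodic} and Proposition~\ref{prop:basic}.

If (W) fails, then by~\cite[Theorem 3.3]{TZ17} there is a $\Gamma$-instance on which the relaxation with all triplets is not exact. No run on this instance reaches the optimum.
\end{proof}

\section{Proofs from Section~\ref{sec:FR}}

\begin{proof}[Proof of Theorem~\ref{th:cover}]
Let $X$ be the incidence graph of $\calI$, and let $\mu$ be a rational fractional solution with support $\calI$.

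\myparagraph{Step 1: the group}
Let $\Omega$ be a set whose size is a common denominator of $\mu$, and let $\Sigma=\Sym(\Omega)$. For each vertex $z$ of $X$ choose a surjection $\xi_z:\Omega\to\calY_z$ that maps the uniform distribution to $\mu_z$. Since the marginals agree, for each edge $e=(\alpha,v)$ there is $\sigma_e\in\Sigma$ with
\begin{equation}\label{eq:sheets}
\xi_\alpha(\omega)_v=\xi_v(\sigma_e\omega)\qquad\text{for all }\omega\in\Omega.
\end{equation}

Let $\widetilde X$ be the graph with vertices $(z,g)$, $g\in\Sigma$, in which the edge $(e,g)$ joins $(\alpha,g)$ to $(v,\sigma_eg)$. The group $\Sigma$ acts freely on $\widetilde X$ by right multiplication. Put $\xi_{z,g}=\xi_z\circ g$. By~\eqref{eq:sheets}, for each fixed $\omega$ the values $\xi_{z,g}(\omega)$ along a walk in $\widetilde X$ form a trajectory.

A walk $p$ in $X$ from $z$ to $z'$ has a unique lift to $\widetilde X$ that starts at $(z,1)$. Let $(z',\sigma(p))$ be its end, and let $c(p)$ be the set of edges that it crosses an odd number of times. Define a permutation $\tau_e$ of the pairs $(g,c)$, where $g\in\Sigma$ and $c$ is a set of edges of $\widetilde X$, by
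\[
\tau_e(g,c)=(\sigma_eg,\ c\,\triangle\,\{(e,g)\}).
\]
Let $G$ be the finite group generated by the $\tau_e$. Let $\tau(p)\in G$ be their composition along $p$, with $\tau_e^{-1}$ used for a step from a node to a factor. Then
\begin{equation}\label{eq:record}
\tau(p)(1,\varnothing)=(\sigma(p),c(p)),
\end{equation}
so $\tau(p)$ determines both $\sigma(p)$ and $c(p)$.

\myparagraph{Step 2: fractional solutions of the cover}
Fix a cyclic 2-subgroup $H\le G$. It suffices to treat one connected component $\calJ$ of $\calI[G/H]$. Vertices and walks of $\calJ$ project to $X$, and we apply $\xi,\sigma,c,\tau$ to them through this projection.

Fix a node $o=(v_0,y_0)$ of $\calJ$. The values of $\tau$ on the closed walks at $o$ form a subgroup of the stabilizer of $y_0$, which is conjugate to $H$. So they form a cyclic 2-group, generated by $h=\tau(w)$ for some closed walk $w$ at $o$. Put $\pi=\sigma(w)$, and let $2^k$ be its order.

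For each vertex $z$ of the incidence graph of $\calJ$ choose a walk $t_z$ from $o$ to $z$, and put $\eta_z=\xi_z\circ\sigma(t_z)$. Every walk $t$ from $o$ to $z$ satisfies
\begin{equation}\label{eq:coset}
\sigma(t)\in\sigma(t_z)\langle\pi\rangle.
\end{equation}
By~\eqref{eq:sheets}, whenever a factor $\alpha$ of $\calJ$ contains a node $v$, there is $j$ with $\eta_\alpha(\omega)_v=\eta_v(\pi^j\omega)$ for all $\omega$. So every non-empty $Q\subseteq\Omega$ with $\pi Q=Q$ defines a fractional solution $\nu^Q$ of $\calJ$, where $\nu^Q_z$ is the image under $\eta_z$ of the uniform distribution on $Q$.

If $k=0$, we take a one-element $Q$ and are done. Assume from now on that $k\ge1$.

\myparagraph{Step 3: the choice of $Q$}
Put $Z=c(w^{2^k})$. This is the symmetric difference of the translates $c(w)\pi^i$, $0\le i<2^k$, so $Z\pi=Z$. We first show that
\begin{equation}\label{eq:oddwalk}
\text{some walk using only edges of $Z$ leads from a node $(v,g)$ to $(v,g\pi^j)$ with $j$ odd.}
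\end{equation}
The lift of $w$ becomes a closed walk in the quotient graph $\widetilde X/\langle\pi\rangle$. The edges that it crosses an odd number of times are exactly those of $Z/\langle\pi\rangle$. These edges therefore split into edge-disjoint cycles.

Choose a representative in each $\langle\pi\rangle$-orbit of vertices. If $x,x'$ are representatives and an edge joins $x$ to $x'\pi^d$, give its orbit the weight $d\bmod 2$. This is well defined because $\pi$ has even order. A closed walk in the quotient lifts to a walk from some $x$ to $x\pi^j$, where $j$ has the parity of its total weight. The image of $w$ has odd weight, so one of the cycles has odd weight. Its lift proves~\eqref{eq:oddwalk}. Since it comes from a cycle, consecutive nodes on it lie over distinct nodes of $\calI$.

Let $\equiv$ be the smallest equivalence relation on $\Omega$ such that $\omega\equiv\omega'$ whenever $\xi_{v,g}(\omega)=\xi_{v,g}(\omega')$ for some node $(v,g)$ incident to an edge of $Z$. Since $Z\pi=Z$, the permutation $\pi$ permutes the classes of $\equiv$. We claim that it fixes one of them.

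Otherwise all its cycles on the classes have even length, because its order is a power of two. Then some union $S$ of classes satisfies $\pi S=\Omega\setminus S$. Let $(u_0,g_0),\ldots,(u_l,g_l)$ be the nodes on the walk~\eqref{eq:oddwalk}, and put $A_i=\xi_{u_i,g_i}(S)$. By the definition of $\equiv$,
\[
\xi_{u_i,g_i}(\omega)\in A_i\iff\omega\in S.
\]
Let $\alpha$ be the factor traversed between $u_{i-1}$ and $u_i$. The map $\xi_\alpha$ is onto $\calY_\alpha$, and $\calY_\alpha$ projects onto $\calY_{u_{i-1}u_i}$. So every pair in $\calY_{u_{i-1}u_i}$ has the form $(\xi_{u_{i-1},g_{i-1}}(\omega),\xi_{u_i,g_i}(\omega))$. Hence $(u_{i-1},A_{i-1})$ is adjacent to $(u_i,A_i)$. Since $j$ is odd,
\[
A_l=\xi_{v,g}(\pi^jS)=\xi_{v,g}(\Omega\setminus S)=\calY_v\setminus A_0.
\]
Adjacency depends only on active labels, so we may replace $A_l$ by $D\setminus A_0$. This gives a frustrated cycle in $\calI$, a contradiction. Let $Q$ be a class fixed by $\pi$.

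\myparagraph{Step 4: aperiodicity}
Let $p$ be a closed walk in $\calJ$ at a node $z$ that lies over $v$, and put $g=\sigma(t_z)$. We have $\tau(t_zpt_z^{-1})=h^j$ for some $j$, and so $\sigma(p)g=g\pi^j$. Let $W$ be the lift to $\widetilde X$ of the infinite walk $ppp\cdots$, starting at $(v,g)$. By~\eqref{eq:coset} and $\pi Q=Q$, each $\omega\in Q$ labels $W$ with a trajectory in the support of $\nu^Q$. This trajectory starts at $\eta_z(\omega)$.

If $\pi^j=1$, then each of these trajectories returns to its first label after one round of $p$. The condition of aperiodicity then holds for $p$.

Otherwise $2^k$ does not divide $j$. Since $\langle h\rangle$ is a cyclic 2-group, $h^{jm}=h^{2^k}$ for some $m\ge1$. By~\eqref{eq:record}, the lift of $t_zp^mt_z^{-1}$ is closed and $c(t_zp^mt_z^{-1})=Z$. This lift leaves and returns along the same lift of $t_z$, and these two parts cancel modulo two. Hence $W$ crosses every edge of $Z$.

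Apply Lemma~\ref{lem:markov} to $\nu^Q$ and $p$. Suppose that $\omega,\omega'\in Q$ give the same label to some node of $W$. Switching from one trajectory to the other at this node shows that $\eta_z(\omega)$ and $\eta_z(\omega')$ have a common successor along some power of $p$. So they lie in the same cyclic class.

The walk $W$ visits every node incident to $Z$, and $Q$ is a single class of $\equiv$. It follows that all of $\eta_z(Q)=\supp\nu^Q_z$ is one cyclic class. The permutation in Lemma~\ref{lem:markov} is therefore trivial. Thus $\nu^Q$ has aperiodic support.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:FR}]
We first show that (ii) and (iii) are equivalent, and then relate them to (i).

\myparagraph{(iii) implies (ii)}
The action of the symmetric group on an odd number of points is fair. So is the action on six points described by~\eqref{eq:klein}, since each of its elements has a fixed point.

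\myparagraph{(ii) implies (iii)}
Let $G$ act fairly on $Y$. It acts on the operations $D^Y\to D$ in $\supp(\Gamma)$ by $(g\psi)(z)=\psi(z\circ g)$, and this action commutes with composition by an outer operation. We need a fixed point.

We show by induction on $|H|$ that every 2-subgroup $H\le G$ has one. If $H$ is cyclic, then an odd cycle of its generator has length one. The projection to this coordinate is fixed.

If $H$ is not cyclic, then it has a quotient $\mathbb Z_2\times\mathbb Z_2$. Let $H_1,H_2,H_3$ be the preimages of the three subgroups of order two, and let $\psi_i$ be fixed by $H_i$. Put $\psi_i'=g\psi_i$ for any $g\in H\setminus H_i$. The elements of $H_i$ fix both $\psi_i$ and $\psi'_i$, and the other elements of $H$ swap them. Every element of $H$ lies in all three subgroups $H_i$ or in exactly one. So $\kappa(\psi_1,\psi_1',\psi_2,\psi_2',\psi_3,\psi_3')$ is fixed by $H$.

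Finally, let $\psi$ be fixed by a Sylow 2-subgroup $P$. The index $[G:P]$ is odd. Applying a symmetric operation of this arity to the operations $g\psi$, $gP\in G/P$, gives a fixed point of $G$.

\myparagraph{(ii) and (iii) imply (i)}
Suppose that $\calI=\calI(\calF)$ has no frustrated cycle, and take $G$ and $\tau$ from Theorem~\ref{th:cover}. Let $Y$ be the disjoint union of the sets $G/H$ over all cyclic 2-subgroups $H$. By Proposition~\ref{prop:basic}(b) and Theorem~\ref{th:aperiodic}, the cover $\calI[Y]$ has a solution $x$.

Every $g\in G$ has an odd power whose order is a power of two. This power fixes a point of $Y$, so $g$ has an odd cycle and the action is fair. Let $\psi\in\supp(\Gamma)$ be $G$-invariant, and put $\bar x_v=\psi((x_{v,y})_{y\in Y})\in\calY_v$. For each edge $(\alpha,v)$ of the incidence graph, invariance gives $\bar x_v=\psi((x_{v,\tau_{\alpha v}y})_{y\in Y})$. So $\bar x_\alpha$ is obtained by applying $\psi$ to tuples of $\calY_\alpha$, and lies in $\calY_\alpha$. Thus $\calI$ is satisfiable, and the bound is exact by Proposition~\ref{prop:basic}(c).

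\myparagraph{(i) implies (iii)}
Assume (i), and suppose that a fair action of $G$ on $Y$ has no invariant operation in $\supp(\Gamma)$. We construct a run that stops below the optimum.

\medskip\noindent{\em A symmetric gadget.}
We adapt the construction in~\cite[Lemma 2.9]{TZ17}. Take $D^Y$ as the set of nodes, so that labelings are operations $\psi:D^Y\to D$. Consider all terms $t$, obtained by applying a function of $\Gamma$ to nodes, that are finite on all projections $\mathrm{pr}_y$. Let $P$ be the set of operations on which all these terms are finite. For $\psi\in P$ put
\[
M_{t,\psi}=t(\psi)-\frac1{|Y|}\sum_{y\in Y}t(\mathrm{pr}_y).
\]
By Tucker's complementarity theorem~\cite{Tuc56}, there are rational vectors $\rho,w\ge0$ such that $M\rho\le0$, $M^{\top}w\ge0$, and $\rho+M^{\top}w$ is positive in every coordinate. If $\rho\ne0$ then it is a multiple of a fractional polymorphism. Hence $(M^\top w)_\psi\ge0$ for all $\psi\in P$, with strict inequality when $\psi\notin\supp(\Gamma)$. This remains true after averaging $w$ over $\Sym(Y)$.

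Let $\calH$ be the $\Gamma$-instance $\sum_tw_t\,t$, including the terms of weight zero. It is invariant under $\Sym(Y)$ and finite exactly on $P$. No labeling costs less than the average over the projections. So all projections are optimal, with some finite cost $m^*$, and every optimal labeling belongs to $\supp(\Gamma)$. In particular, no optimal labeling is constant on every $G$-orbit of nodes.

\medskip\noindent{\em Gluing copies.}
We use the sparse incomparability lemma~\cite{FV98}: if a finite relational structure $\mathbf S$ has no homomorphism to a finite structure $\mathbf T$, then some finite structure of arbitrarily large girth has a homomorphism to $\mathbf S$ and none to $\mathbf T$.

Let $\mathbf T$ be the set $D$ with one relation of arity $|D^Y|$, consisting of the optimal labelings of $\calH$. Let $\mathbf S$ be the set of $G$-orbits on $D^Y$, with the single tuple that lists the orbit of each $z\in D^Y$. Apply the lemma with girth greater than two, discard elements that lie in no tuple, and place a copy of $\calH$ on each tuple. We obtain a $\Gamma$-instance $\calH'$, the sum of $N$ copies of $\calH$, with the following properties.
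\begin{itemize}
\item The nodes within a copy are distinct, and two copies share at most one node.
\item Every node $v$ has a {\em type}, which is a $G$-orbit. In each copy that contains $v$, it plays the role of some $z$ in this orbit.
\item No labeling is optimal on all copies, so the optimum of $\calH'$ is greater than $Nm^*$.
\end{itemize}

\noindent{\em The run.}
Run {\tt FR} on $\calH$, adding in each step the clusters of all frustrated cycles. The resulting sets $\calF_0,\ldots,\calF_T$ are invariant under $\Sym(Y)$, and $\LB(\calF_T)=m^*$ by (i). Let $\calF_i'$ be the union of the copies of $\calF_i$ in $\calH'$.

A feasible point for $\calF_i'$ is the same as a collection of feasible points for the copies that agree on shared nodes. Its cost is the sum of their costs. By averaging, the relaxation $\calF_i$ has a $\Sym(Y)$-invariant optimal point with support $\calI(\calF_i)$. Its marginal at a node depends only on the type, so it can be used in all copies at once.

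Therefore $\LB(\calF_i')=N\cdot\LB(\calF_i)$, every optimal point is optimal on each copy, and $\calI(\calF_i')$ coincides with $\calI(\calF_i)$ on each copy. In particular, every frustrated cycle used in the run on $\calH$ is present in every copy. So $\calF'_0,\ldots,\calF'_T$ is a legal sequence of steps of {\tt FR} on $\calH'$.

\medskip\noindent{\em The run stops.}
Since the action is fair, no subset of $Y$ lies in the same $G$-orbit as its complement. So there is a $G$-invariant map $\chi:2^Y\to\{\pm1\}$ with $\chi(Y\setminus S)=-\chi(S)$. Give the vertex $(v,A)$ the sign $\chi(z^{-1}(A))$, where $z$ is any member of the type of $v$. Then $(v,A)$ and $(v,D\setminus A)$ have opposite signs.

Let $(u,A)$ and $(v,B)$ be adjacent for $\calI(\calF_T')$, and let $z,z'$ be the roles of $u,v$ in the copy that contains both. Since $\LB(\calF_T)=m^*$, the projections are optimal LP points for $\calF_T$. Hence $(z(y),z'(y))\in\calY_{uv}$ for all $y\in Y$. It follows that $z^{-1}(A)=(z')^{-1}(B)$, so adjacent vertices have equal signs.

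There is therefore no frustrated cycle. The run stops with the bound $Nm^*$, which is below the optimum of $\calH'$. This contradicts (i).
\end{proof}

If all costs in $\Gamma$ are $0$ or $\infty$, then the projections are optimal LP points from the start and $T=0$ in the last construction. In this case {\tt FR} adds no triplet to $\calH'$, so the failure does not depend on how cycles are selected.

\begin{proof}[Proof of Corollary~\ref{cor:boolean}]
The Boolean majority operation generates all monotone self-dual functions~\cite{Pos41}. These include the majority functions of all odd arities, which are symmetric. They also include the following function of $(a,a',b,b',c,c')$. If the number of ones is not three, return the majority value. Otherwise, if one of the three pairs is constant, return the value of the first constant pair. In the remaining case return $a\oplus b\oplus c$. This function satisfies~\eqref{eq:klein}. A median operation acts as Boolean majority in each coordinate, so the same compositions give (K).

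Now let $|D|=2$. By Post's classification, a clone satisfying (W) contains a constant, $\wedge$, $\vee$ or the majority operation. In the first three cases it has symmetric operations of all arities, and a symmetric 6-ary operation is a Klein operation. So (W) implies (K). Conversely, if {\tt FR} solves $\Gamma$ then so does the relaxation with all triplets, and (W) holds by~\cite[Theorem 3.3]{TZ17}.
\end{proof}

\end{document}
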